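\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\op}{\mathrm{op}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ii}{\mathrm i}

\title{Graphon Learning Below the Kesten--Stigum Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many edges per node does it take to learn a graphon from one network? For a low-rank graphon that is bounded away from zero and has bounded eigenfunctions, we show that the critical degree is of order $\Delta^{-2}$. Here $\Delta$ is the spectral distance to the nearest proper quotient of the graphon, which can be far larger than its smallest eigenvalue. A generic graphon has no proper quotient. One polynomial-time estimator learns every such graphon, of finite or infinite rank, at every positive average degree, even when the network has no giant component. For the low-rank Lipschitz model of Fan, Ma, Leng and Wu, we also determine the minimax sup-norm rate at all sparsity levels. It is $(\log\log n)^2/\log n$ at constant degree and $\sqrt{\log n/n}$ for dense networks.
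\end{abstract}

\section{Introduction}

An exchangeable network offers two targets for estimation: the connection probabilities of the observed nodes, and the graphon that generated them. Most methods reach the graphon by first locating the individual nodes, and so they need degrees that tend to infinity. At bounded degree this route is closed, because a positive fraction of the nodes have no edges at all.

Fan, Ma, Leng and Wu \cite{FMLW} learn a rank-$r$ graphon from counts of cycles and rooted paths. For dense networks they obtain the sup-norm rate $\sqrt{\log n/n}$. They assume distinct eigenvalues and Lipschitz eigenfunctions with nonzero means, one of which is monotone. They leave open the rates and their optimality for sparse networks, and the choice of subgraphs. Behind these questions is a more basic one: how sparse can a network be before its graphon can no longer be learned?

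Community detection suggests an answer. For a regular graphon at degree scale $d$, an eigenvalue $\lambda_k$ is visible to spectral methods when it passes the Kesten--Stigum threshold $d\lambda_k^2>\lambda_1$. One might therefore expect the smallest eigenvalue to set the critical degree. We show that it does not.

\textbf{Contributions.} Let $\Delta(f)$ be the operator-norm distance from a graphon $f$ to its nearest proper quotient, as defined in Section~\ref{sec:model}. We call $f$ \emph{rigid} if it has no proper quotient, and then $\Delta(f)=\infty$.

First, we construct one polynomial-time estimator that is $L^2$-consistent for every graphon with $d\Delta(f)^2>C_0$, where $C_0$ is an absolute constant (Theorem~\ref{th:upper}). No rank or smoothness condition is needed. Rigid graphons are generic, and they are learned at every degree $d>0$, and even when $d=n^{-o(1)}$ tends to zero. For $d<1$, no further graphon can be added to this class (Theorem~\ref{th:lower}).

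Second, for low-rank graphons we prove that the critical degree is of order $\Delta(f)^{-2}$. It is zero exactly when $f$ is rigid (Theorem~\ref{th:critical}).

Third, we find the minimax sup-norm rate in the model of \cite{FMLW} for all $0<d\le n$, without their monotonicity assumption (Theorem~\ref{th:rate}). The upper and lower bounds match, including logarithmic factors.

\textbf{Literature review.} The general theory of sparse graphon estimation \cite{KTV,BCCG} requires diverging degrees. At bounded degree, two works are closest to ours.

Bickel, Chen and Levina \cite{BCL} estimate block models from tree counts under a linear independence condition. They also show that tree densities identify a graphon with simple eigenvalues and eigenfunctions of nonzero mean. Their Section~6.1 leaves open the construction of a consistent nonparametric estimator from these moments. Theorem~\ref{th:upper} supplies one, for a larger class.

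Abbe, Li and Sly \cite{ALS} treat regular graphons. They consistently estimate, without a rate, the projection onto the eigenvalues above the Kesten--Stigum threshold, assumed simple. We take from them the idea of attaching weights to nodes and recovering a latent distribution from weighted star counts. We use counts of deeper trees as the weights, which lets us recover the part of the graphon below the threshold.

Quotients of graphons and their description through trees are due to Greb\'ik and Rocha \cite{GR}. Hladk\'y, Hng and Limbach \cite{HHL} relate them to branching processes. Sogan and Rebafka \cite{SR} use rooted motifs to identify latent positions in generic finite-rank graphons. One of our impossibility proofs is a conditional form of the second-moment argument of \cite{MNS,BMNN}. The resolution $h$ in our rate is familiar from Wasserstein-1 estimation of binomial and Poisson mixtures \cite{VKVK,Miao}, and the duality between moment matching and polynomial approximation goes back at least to \cite{LNS}. The sup-norm turns out to cost a further factor $\log(1/h)$.

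\textbf{Structure.} Section~\ref{sec:model} introduces the model and its quotients. Section~\ref{sec:method} gives the estimator and the theorems, and Section~\ref{sec:disc} discusses what remains open. Proofs and technical lemmas are in the appendix.

\textbf{Notations.} We write $|x|$ for the Euclidean norm, $\|\cdot\|_{\op}$ for the operator norm, and $\|\cdot\|_2$ for the $L^2$, Frobenius or Hilbert--Schmidt norm. Kernels are identified with their integral operators. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $\lesssim$ hides a constant. Total variation distance is $\TV$, Wasserstein distance is $\mathsf W_p$, and $e_\ell$ is the $\ell$-th elementary symmetric polynomial. Two laws are \emph{$\varepsilon$-close} if they have a coupling with $\PP(|X-X'|>\varepsilon)\le\varepsilon$.

\section{Low-rank Models and Their Quotients}\label{sec:model}

A graphon is a symmetric measurable function $f:[0,1]^2\to[0,1]$. Let $U_1,\dots,U_n$, $n\ge3$, be independent and uniform on $[0,1]$. Given these, the edges $E_{ij}=E_{ji}$, $i<j$, are independent $\mathrm{Bernoulli}(\rho f(U_i,U_j))$ variables. We observe only the graph, whose law is $\PP_f$. The scale $\rho\in(0,1]$ is known. Put $d=n\rho$, which bounds every expected degree, and $d_-=d\wedge1$.

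Let $T$ be the integral operator of $f$. The graphon has rank $r$ if
\begin{equation}\label{eq:rank}
f(u,v)=\sum_{k=1}^r\lambda_kG_k(u)G_k(v),\qquad |\lambda_1|\ge\dots\ge|\lambda_r|>0,
\end{equation}
with orthonormal $G_1,\dots,G_r$. We write $G=(G_1,\dots,G_r)^\top$ and $\Lambda=\mathrm{diag}(\lambda_k)$. Graphons are identified only up to relabeling, so we use the pseudometrics
\[
\delta_p(f,f')=\inf_\pi\|f(U,V)-f'(U',V')\|_{L^p},\qquad p\in\{2,\infty\}.
\]
Here $(U,U')$ and $(V,V')$ are independent draws from a coupling $\pi$ of two uniform laws.

Following \cite{GR}, a sub-$\sigma$-algebra $\cC$ of $[0,1]$ is \emph{invariant} if $TL^2(\cC)\subset L^2(\cC)$. This is the analogue of an equitable partition of a graph. The conditional expectation $\Pi_\cC$ then commutes with $T$. The \emph{quotient} $f_\cC=\E[f\mid\cC\otimes\cC]$ is a graphon with operator $T\Pi_\cC$, and its rank is at most that of $f$. It is \emph{proper} if $f_\cC\ne f$, in which case $\delta_2(f,f_\cC)\ge\|f\|_2-\|f_\cC\|_2>0$. Define
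\[
\Delta(f)=\inf\{\|f-f_\cC\|_{\op}: f_\cC\text{ is a proper quotient}\},\qquad\inf\emptyset=\infty .
\]

Invariant $\sigma$-algebras can be generated by trees. A \emph{marked tree} is a finite rooted tree in which some non-root leaves carry marks from $\{1,\dots,q\}$. Given functions $\xi_1,\dots,\xi_q:[0,1]\to[-1,1]$, define $t_\tau$ recursively as a product over the children of the root of $\tau$. A child with mark $k$ contributes $\xi_k$. An unmarked child with subtree $\tau'$ contributes $Tt_{\tau'}$. The empty product is $1$.

The linear span of the $t_\tau$ is an algebra of bounded functions. It contains $1,\xi_1,\dots,\xi_q$ and is stable under $T$. By the monotone class theorem,
\begin{equation}\label{eq:span}
\overline{\mathrm{span}}\{t_\tau\}=L^2(\cC_\xi),
\end{equation}
where $\cC_\xi$ is the smallest invariant $\sigma$-algebra for which the $\xi_k$ are measurable. For $q=0$ this is the smallest of all invariant $\sigma$-algebras, and we denote its quotient by $f_*$. Thus $f$ is rigid if and only if $f=f_*$. The graphon $f_*$ is always rigid, since it has the same functions $t_\tau$ as $f$.

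\begin{remark}[Rigid graphons]
Suppose that every nonzero eigenvalue is simple and its eigenfunction has nonzero mean, as in \cite{BCL,FMLW}. Then each such eigenfunction is a multiple of a spectral projection of $1$, so $f$ is rigid. A graphon with injective degree function $T1$ is also rigid. Rigid graphons form a dense $G_\delta$ set of graphons in $L^2$. They are dense because step graphons with distinct block degrees are rigid. They form a $G_\delta$ because, by \eqref{eq:span}, $\|f-f_*\|_2$ is an infimum of continuous functions of $f$.
\end{remark}

\begin{remark}[Comparison with eigenvalues]\label{rem:cos}
Under \eqref{eq:rank} we have $\Delta(f)\ge|\lambda_r|$, with equality for the symmetric two-block model. The gap can be arbitrarily large. If $T\phi=\lambda\phi$ and $\|f-f_\cC\|_{\op}<|\lambda|$, then $(I-\Pi_\cC)\phi=0$. So one injective eigenfunction gives $\Delta(f)\ge|\lambda|$. For example, the regular graphon
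\[
f(u,v)=\tfrac12+\sum_{k\ge1}a_k\cos(\pi ku)\cos(\pi kv),\qquad\sum_k|a_k|\le\tfrac12,
\]
has $\Delta(f)\ge|a_1|/2$, however small the other coefficients are.
\end{remark}

\section{Methodology and Theory}\label{sec:method}

The rank-one case shows why bounded degree need not be an obstacle. The degree of node $i$ is then nearly Poisson with mean proportional to $G_1(U_i)$. One degree says little about $U_i$. The collection of degrees still reveals the law of $G_1(U)$, and this law and $\lambda_1$ determine the graphon. In general we construct a feature map $\theta:[0,1]\to\R^s$, estimate the law of $\theta(U)$, and express $f$ as a bilinear form in $\theta$.

\subsection{Estimation from Tree Counts}

Fix disjoint sets of nodes $V_0,V_1,V_2$, each of size $m=\lfloor n/3\rfloor$. Algorithm~\ref{alg:1} computes rough spectral information on $V_0$ and propagates it along trees in $V_1$. We write $|\tau|$ for the number of edges of $\tau$.

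\begin{algorithm}[htbp]
\caption{Node weights.}\label{alg:1}
\begin{algorithmic}[1]
\Require An integer $q\ge0$, marked trees $\tau_1,\dots,\tau_s$, and $A\ge1$.
\State In the subgraph on $V_0$, delete the edges at all nodes of degree greater than $d$. Let $v_1,\dots,v_q$ be orthogonal eigenvectors of the resulting adjacency matrix for its $q$ largest eigenvalues in absolute value, with $|v_k|^2=m$.
\State For $j\in V_1$ and each listed tree $\tau$, compute
\[
X_j^\tau=(m\rho)^{-|\tau|}\sum_{\iota}\ \prod_{xy\text{ edge of }\tau}E_{\iota(x)\iota(y)}\prod_{x\text{ marked}}v_{\mathrm{mark}(x)}(\iota(x)).
\]
The sum is over injective maps $\iota$ sending the root to $j$, unmarked vertices into $V_1$, and marked leaves into $V_0$.
\State Put $X_j=(2^{-a-1}X_j^{\tau_a})_{a\le s}$ and $W=Ad_-^{-A}$.
\State If $m^{-1}\sum_j|X_j|\le1$, output $w_j=X_j\mathbf 1\{|X_j|\le W\}$. Otherwise output $w_j=0$ for all $j$.
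\end{algorithmic}
\end{algorithm}

The weights define the unobserved feature map
\[
\theta(u)=\frac1m\sum_{j\in V_1}f(u,U_j)w_j,\qquad|\theta(u)|\le1 .
\]
Let $\mu$ be the law of $\theta(U)$ for uniform $U$, and put
\[
\Sigma=\int\theta\theta^\top,\qquad\Gamma=\iint\theta(u)f(u,v)\theta(v)^\top du\,dv,\qquad H=\Sigma_\eta^{-1}\Gamma\Sigma_\eta^{-1}.
\]
Here $\Sigma_\eta$ is obtained from $\Sigma$ by raising every eigenvalue below $\eta$ to $\eta$. The kernel $f_{\mu,H}(u,v)=\theta(u)^\top H\theta(v)$ is a regularized projection of $f$ onto the span of the features. Up to relabeling, it depends only on $\mu$ and $H$.

Algorithm~\ref{alg:2} estimates $\mu$ and $H$ from the nodes of $V_2$. Its accuracy is governed by
\begin{equation}\label{eq:h}
h=\begin{cases}1\wedge\dfrac{\log(e(\log n)/d)}{\log n},&d<\log n,\\[2mm](d\log n)^{-1/2},&d\ge\log n,\end{cases}
\qquad\qquad\psi=h\log(e/h).
\end{equation}
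For a small constant $c_1$, set $N=\lfloor c_1/h\rfloor$, $k=\lceil\log N\rceil$ and $k'=\lfloor N/k\rfloor$. If $N<2$ we simply output $\hat f=0$. Let $\mathbb G=\{2\pi a/(2N+1):a=-N,\dots,N\}$ and
\[
J(x)=\frac1Z\left(\frac{\sin(k'x/2)}{k'\sin(x/2)}\right)^{2k},\qquad\text{with $Z$ chosen so that }\sum_{x\in\mathbb G}J(x)=1 .
\]
This is a trigonometric polynomial of degree at most $N$. Write $\prod_{a\le s}J(x_a)=\sum_tJ_te^{-\ii\langle t,x\rangle}$, where $t$ ranges over $\{-N,\dots,N\}^s$.

\begin{algorithm}[htbp]
\caption{Graphon estimation from node weights.}\label{alg:2}
\begin{algorithmic}[1]
\Require Weights $(w_j)_{j\in V_1}$, $\eta\in(0,1]$, and optionally $M\ge1$ and $\varepsilon>0$.
\State For $i\in V_2$ put $y_{ij}=E_{ij}w_j/(m\rho)$ and $Y_i=\sum_{j\in V_1}y_{ij}$. Compute
\[
\hat\Sigma=\frac1m\sum_{i\in V_2}\sum_{j\ne j'}y_{ij}y_{ij'}^\top,\qquad
\hat\Gamma=\frac{\sum_{i\ne i'\in V_2}E_{ii'}Y_iY_{i'}^\top}{m(m-1)\rho},\qquad
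\hat H=\hat\Sigma_\eta^{-1}\hat\Gamma\hat\Sigma_\eta^{-1}.
\]
\State If $d>n^{1/(4s+8)}$, let $\tilde\mu$ be the empirical law of the projections of the $Y_i$ onto the unit ball, and go to Line 5.
\State Let $L=m$ if $d\ge\log n$, and $L=\lceil e^2\sqrt sN\rceil$ otherwise. Compute
\[
\Phi_i(t)=\sum_{\ell=0}^L\ii^\ell e_\ell\big((\langle t,y_{ij}\rangle)_{j\in V_1}\big),\qquad\hat\varphi(t)=\frac1m\sum_{i\in V_2}\Phi_i(t).
\]
\State Put $\tilde p(x)=\sum_tJ_te^{-\ii\langle t,x\rangle}\hat\varphi(t)$. Let $\tilde\mu$ be the law on $\mathbb G^s$ proportional to $(\mathrm{Re}\,\tilde p)_+$.
\State If $M,\varepsilon$ are given, delete every atom whose closed ball of radius $5M\varepsilon$ has $\tilde\mu$-mass at most $\varepsilon$, and renormalize to get $\hat\mu$ (use the point mass at $0$ if nothing remains). Otherwise put $\hat\mu=\tilde\mu$.
\State Take a step function $\hat\theta$ with $\hat\theta(U)\sim\hat\mu$ and put $f_{\hat\mu,\hat H}(u,v)=\hat\theta(u)^\top\hat H\hat\theta(v)$. Output $\hat f=1\wedge(0\vee f_{\hat\mu,\hat H})$.
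\end{algorithmic}
\end{algorithm}

The $\ell$-th term of $\Phi_i$ counts weighted $\ell$-stars centered at $i$, and $\hat\varphi$ estimates the characteristic function of $\mu$. The pruning in Line 5 is needed only for sup-norm guarantees, where it takes the place of sorting.

\subsection{Arbitrary Rank: What a Sparse Network Reveals}

We take $q=\lfloor d\rfloor$, use the first $s$ marked trees in order of size, and let $s$ grow slowly.

\begin{theorem}\label{th:upper}
There are an absolute constant $C_0$ and a choice of tuning parameters, depending only on $n$ and $\rho$, such that the following hold for every graphon $f$.
\begin{enumerate}
\item[(i)] For every fixed $d>0$,
\[
\limsup_{n\to\infty}\E\,\delta_2(\hat f,f)\le\sup\big\{\|f-f_\cC\|_2:\ \cC\text{ invariant},\ d\|f-f_\cC\|_{\op}^2\le C_0\big\}.
\]
In particular, $\E\,\delta_2(\hat f,f)\to0$ whenever $d\Delta(f)^2>C_0$.
\item[(ii)] If $n^{-o(1)}\le d<1$, then $\E\,\delta_2(\hat f,f_*)\to0$.
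\end{enumerate}
In both cases the running time is polynomial in $n$ with probability tending to one.
\end{theorem}

For the example in Remark~\ref{rem:cos}, the whole graphon is learned once $d>4C_0/a_1^2$, although all but finitely many of its eigenvalues lie below the Kesten--Stigum threshold. The next result shows that quotients are a real obstruction.

\begin{theorem}\label{th:lower}
Let $f$ be any graphon and $f_{\min}$ its essential infimum.
\begin{enumerate}
\item[(i)] If $d<1$, then $\TV(\PP_f,\PP_{f_*})\le1-\frac{1-d}2\exp\big(-2-\sqrt{2/(1-d)}\big)$.
\item[(ii)] There is an absolute constant $c_0>0$ such that $\TV(\PP_f,\PP_{f_\cC})\le1/2$ whenever $\cC$ is invariant, $n\ge2d$ and $d\|f-f_\cC\|_\infty^2<c_0f_{\min}$.
\end{enumerate}
\end{theorem}

For fixed $d<1$, the two theorems give an exact answer. Our estimator is consistent at every rigid graphon. Any estimator with this property is inconsistent at every non-rigid $f$, because it cannot be consistent at both $f$ and $f_*$.

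\subsection{Rank $r$: The Critical Degree}

Say that a graphon $f$ of rank $r\ge1$ is \emph{learnable at degree $d$} if, for every $\varepsilon>0$, it can be tested against
\[
\{f':\ \mathrm{rank}(f')\le r,\ \delta_2(f',f)>\varepsilon\}
\]
with worst-case error probabilities tending to zero. This property is monotone in $d$, since edges can be deleted at random. Let $d_c(f)$ be the infimum of the degrees at which it holds.

\begin{theorem}\label{th:critical}
Let $f$ satisfy \eqref{eq:rank} and put $K=\operatorname{ess\,sup}_u|G(u)|^2$. Then
\[
\frac{c_0f_{\min}}{K^2}\cdot\frac1{\Delta(f)^2}\ \le\ d_c(f)\ \le\ \frac{C_0}{\Delta(f)^2}.
\]
Moreover, $d_c(f)=0$ if $f$ is rigid, and $d_c(f)\ge1$ otherwise.
\end{theorem}

\subsection{Rank $r$: The Minimax Sup-norm Rate}

We now use a quantitative form of the assumptions of \cite{FMLW}, with monotonicity omitted.

\begin{assumption}\label{ass}
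The graphon satisfies \eqref{eq:rank} with (i) $|\lambda_k|\ge\kappa$ and $|\lambda_k-\lambda_l|\ge\kappa$ for $k\neq l$; (ii) $|\int G_k|\ge\kappa$ for all $k$; and (iii) $|G(u)-G(v)|\le M|u-v|$, where $M\ge1$.
\end{assumption}

Let $\mathcal F(r,M,\kappa)$ be the class of these graphons. Here no spectral step is needed. We take $q=0$ and $s=r$, and let $\tau_a$ be the path with $a-1$ edges rooted at one end. The weights are then the rooted path counts of \cite{FMLW}.

\begin{theorem}\label{th:rate}
For each $r$ there are $M_r,\kappa_r>0$ such that, for $M\ge M_r$ and $0<\kappa\le\kappa_r$,
\[
\inf_{\hat f}\sup_{f\in\mathcal F(r,M,\kappa)}\E\,\delta_\infty(\hat f,f)\asymp h\log(e/h)\qquad\text{for all }n\ge3,\ 0<d\le n.
\]
The constants depend only on $r,M,\kappa$. The upper bound holds for all $M,\kappa$ and is attained in polynomial time for fixed $r$. The lower bound holds already for graphons with positive eigenvalues and strictly increasing $G_1$.
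\end{theorem}

Uniformly consistent estimation is therefore possible if and only if $d\ge n^{-o(1)}$. The rate takes the following forms.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c}
degree&$d\asymp1$&$d\ge\log n$&$d\ge n^{c}$, $c>0$ fixed\\\hline
minimax rate&$(\log\log n)^2/\log n$&$\log d/\sqrt{d\log n}$&$\sqrt{\log n/d}$
\end{tabular}
\end{center}

\begin{remark}
We have $\delta_\infty(\hat f,f)\le\sup|\hat f-f|$, and the hard instances satisfy all assumptions of \cite{FMLW}. So their dense rate $\sqrt{\log n/n}$ cannot be improved uniformly, even by removing the logarithm. As in their work, our estimate has rank at most $r$ before it is clipped to $[0,1]$.
\end{remark}

\section{Discussion}\label{sec:disc}

A small eigenvalue does not by itself make a graphon hard to learn. Its eigenfunction can be rebuilt from the visible ones by taking products and applying $T$, unless a quotient hides it. Trees carry out exactly these two operations.

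Several questions remain. Theorem~\ref{th:critical} locates a nonzero critical degree only up to a factor of order $K^2/f_{\min}$, and we do not identify the exact constant. Theorem~\ref{th:upper} gives no rate at infinite rank. The tuning in Theorem~\ref{th:rate} uses $r,M,\kappa$, and we have not studied the finite-sample performance of either estimator.

\appendix
\section{Proofs}

Both $\mu$ and $\hat\mu$ are supported in $[-\pi,\pi]^s$, and $\|H\|_{\op}\le\eta^{-2}$. Any coupling of $\mu$ and $\hat\mu$ lifts to a coupling of the underlying uniform variables. Hence
\begin{equation}\label{eq:plug}
\delta_p(f_{\hat\mu,\hat H},f_{\mu,H})\le C_{s,\eta}\big(\|\hat H-H\|_2+\mathsf W_p(\hat\mu,\mu)\big).
\end{equation}
Clipping to $[0,1]$ does not increase the distance to any graphon. We also use the ideal features
\begin{equation}\label{eq:ideal}
\theta_a^\circ=2^{-a-1}Tt_{\tau_a},\qquad\text{where the $t_\tau$ are built from}\quad\xi_k=\frac1m\sum_{j\in V_0}f(\cdot,U_j)v_k(j).
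\end{equation}
Note that $|\xi_k|\le1$ by the Cauchy--Schwarz inequality.

\begin{proof}[Proof of Theorem~\ref{th:upper}]
In both parts $q=\lfloor d\rfloor$ does not depend on $n$, and $h\to0$. List all marked trees by size, so that $\tau_a$ has at most $a$ vertices.

\textbf{(Step 1: tuning.)} For each $s$, take $\eta=1/s$, take $A$ from Lemma~\ref{lem:features} with $\zeta=1/s$, and do not prune. Two $\varepsilon$-close laws on $[-\pi,\pi]^s$ satisfy $\mathsf W_2\le\varepsilon+2\pi\sqrt{s\varepsilon}$. So Lemmas~\ref{lem:features}--\ref{lem:decon} and \eqref{eq:plug} give explicit constants $C_s$ and $h_s$, independent of $f,n,\rho$, such that for $h\le h_s$,
\[
\E\,\delta_2(f_{\hat\mu,\hat H},f_{\mu,H})+\E\|\hat\Sigma-\Sigma\|_2\le C_s\sqrt\psi,\qquad\E\|\theta-\theta^\circ\|_2\le1/s+C_s\sqrt\psi .
\]
Choose the largest $s\le\log\log n$ with $h\le h_s$ and $C_s\sqrt\psi\le s^{-2}$. Then $s\to\infty$, and uniformly in $f$,
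\begin{equation}\label{eq:uniform}
\E\,\delta_2(f_{\hat\mu,\hat H},f_{\mu,H})+\E\|\hat\Sigma-\Sigma\|_2\le s^{-2},\qquad\E\|\theta-\theta^\circ\|_2\le2/s .
\end{equation}
With probability tending to one, all degrees are at most $\log n$. Each node is then the root of at most $(\log n)^s=n^{o(1)}$ copies of each listed tree. The grid also has $n^{o(1)}$ points. This proves the claim about running time.

Let $\Omega_n$ be the event that $\|\theta-\theta^\circ\|_2\le s^{-3/4}$ and that \eqref{eq:seeds} of Lemma~\ref{lem:seeds} holds. Then $\PP(\Omega_n)\to1$. The loss is at most $1$, so by \eqref{eq:uniform} it suffices to control $f_{\mu,H}$ uniformly on $\Omega_n$. We therefore fix an arbitrary subsequence of values of $n$ and one outcome in each $\Omega_n$, and prove the required bounds along a further subsequence.

\textbf{(Step 2: a limiting $\sigma$-algebra.)} Let $Q_\alpha$ be the spectral projection of $T$ onto $[-\alpha,\alpha]$. Testing the left inequality of \eqref{eq:seeds} on $Q_\alpha\xi_k$ gives $\|Q_\alpha\xi_k\|_2^2\le\alpha^2+n^{-1/4}$. Since $I-Q_\alpha$ has finite rank for every $\alpha>0$, the functions $\xi_k$ form a relatively compact sequence in $L^2$. Pass to a subsequence along which each $\xi_k$ converges to some $\bar\xi_k$.

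Let $\bar t_\tau$ and $\cC$ be the tree functions and the invariant $\sigma$-algebra generated by $\bar\xi$. Induction on $\tau$ gives $t_\tau\to\bar t_\tau$ in $L^2$. The right inequality of \eqref{eq:seeds} gives
\[
T^2\preceq\sum_k\bar\xi_k\otimes\bar\xi_k+(C_0/d)I.
\]
A function orthogonal to $L^2(\cC)$ is orthogonal to every $\bar\xi_k$. Therefore $g=f-f_\cC$ satisfies
\begin{equation}\label{eq:rem}
d\|g\|_{\op}^2\le C_0 .
\end{equation}

\textbf{(Step 3: the features recover $f_\cC$.)} Define $\Theta:\R^s\to L^2$ by $\Theta x=\langle x,\theta(\cdot)\rangle$. Then $\Sigma=\Theta^*\Theta$ and $\Gamma=\Theta^*T\Theta$, so
\begin{equation}\label{eq:R}
f_{\mu,H}=RTR,\qquad R=\Theta\Sigma_\eta^{-1}\Theta^*=1\wedge(\Theta\Theta^*/\eta).
\end{equation}
The singular value decomposition of $\Theta$ shows that $0\preceq R\preceq I$, that $\|(I-R)\Theta\|_{\op}\le\sqrt\eta$, and that $\|\Sigma_\eta^{-1}\Theta^*\|_{\op}\le\eta^{-1/2}$.

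For each fixed $a$ we thus have $(I-R)\theta_a\to0$, while $\theta_a\to2^{-a-1}T\bar t_{\tau_a}$. So $(I-R)T\bar t_\tau\to0$ for every $\tau$. By \eqref{eq:span}, $(I-R)T\Pi_\cC\to0$ strongly. Since $T\Pi_\cC$ is Hilbert--Schmidt, dominated convergence upgrades this to convergence in $\|\cdot\|_2$. Hence $Rf_\cC R\to f_\cC$.

The map $X\mapsto X-RXR$ is a contraction in $\|\cdot\|_2$, because $0\preceq R\otimes R\preceq I$. It follows that
\[
\|f-f_{\mu,H}\|_2\le\|f_\cC-Rf_\cC R\|_2+\|g-RgR\|_2\le o(1)+\|g\|_2 .
\]
With \eqref{eq:rem}, this proves (i).

For (ii), we have $q=0$, so $f_\cC=f_*$. Each $\theta_a^\circ$ lies in $L^2(\cC)$ and is annihilated by the operator $g$. Hence $\|gR\|_2\le\eta^{-1/2}\|\theta-\theta^\circ\|_2\le s^{-1/4}\to0$, and $f_{\mu,H}\to f_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $\cC$ be invariant and $g=f-f_\cC$. Write $f_{ij}$, $\bar f_{ij}$, $g_{ij}$ for the values of $f$, $f_\cC$, $g$ at $(U_i,U_j)$.

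(i) For every forest $F$ on the $n$ nodes,
\[
\E\Big[\prod_{ij\in F}f_{ij}\,\Big|\,\cC^{\otimes n}\Big]=\prod_{ij\in F}\bar f_{ij}.
\]
To see this, test both sides against $\prod_i\phi_i(U_i)$ with bounded $\cC$-measurable $\phi_i$, and integrate out one leaf at a time. The operators $f$ and $f_\cC$ agree on such functions and preserve their measurability. Consequently,
\[
\PP_{f_\cC}(F)=\E\prod_{ij\in F}\rho f_{ij}\prod_{ij\notin F}(1-\rho\bar f_{ij}).
\]
Summing $\PP_f(F)\wedge\PP_{f_\cC}(F)$ over forests gives
\[
1-\TV(\PP_f,\PP_{f_\cC})\ge\E_f\big[\mathbf 1\{\text{the graph is a forest}\}(1\wedge D)\big],\qquad D=\prod_{i<j:\,E_{ij}=0}\frac{1-\rho\bar f_{ij}}{1-\rho f_{ij}}.
\]
Put $S=\rho\sum_{i<j}g_{ij}$. We have $-x-x^2\le\log(1-x)\le-x$ on $[0,1/2]$, and a forest has fewer than $n$ edges. So on forests $\log D\ge S-d-d^2\ge S-2$. Since $\int g(u,v)\,dv=0$ for almost every $u$, the $g_{ij}$ are centered and uncorrelated, and $\E S^2\le1$.

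There are at most $n^\ell/(2\ell)$ possible cycles of length $\ell$. Harris's inequality, applied given the latent variables, shows that the graph is a forest with probability at least
\[
\prod_{\ell\ge3}(1-\rho^\ell)^{n^\ell/(2\ell)}\ge\exp\Big(-\sum_{\ell\ge3}d^\ell/\ell\Big)\ge1-d .
\]
By Chebyshev's inequality, $S<-\sqrt{2/(1-d)}$ has probability at most $(1-d)/2$. Taking $f_\cC=f_*$ proves (i).

(ii) Up to null sets, $\cC$ is generated by one measurable function, which we call the type. Revealing the types of all nodes can only increase total variation. The types have the same law in both models. Under $f_\cC$ the edges are independent given the types.

Let $U_i'$ be a conditionally independent copy of $U_i$ given its type, and put $Z_i=(U_i,U_i')$. The $\chi^2$-divergence between the two joint laws of types and edges satisfies
\[
1+\chi^2=\E\prod_{i<j}\big(1+\rho\,k(Z_i,Z_j)\big)\le\E\exp\Big(\frac dn\sum_{i<j}k(Z_i,Z_j)\Big),\qquad
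k(Z_i,Z_j)=\frac{g(U_i,U_j)g(U_i',U_j')}{\bar f_{ij}(1-\rho\bar f_{ij})}.
\]
The factors in the product are nonnegative, being expectations of products of likelihood ratios. Since $f_\cC\ge f_{\min}$ and $\rho\le1/2$, we have $d\|k\|_\infty\le2c_0$.

For almost every $u$, the function $g(u,\cdot)$ is orthogonal to $L^2(\cC)$. Conditioning on the type of node $j$ therefore gives $\E[k(Z_i,Z_j)\mid Z_i]=0$. For a bounded symmetric kernel with this property and i.i.d.\ $Z_i$, \cite[Proposition~2.3]{AG} states that
\[
\PP\Big(\Big|\frac1n\sum_{i<j}k(Z_i,Z_j)\Big|>x\|k\|_\infty\Big)\le Ce^{-cx}\qquad(x>0),
\]
with absolute constants. For small enough $c_0$ this gives $\chi^2\le1$, and hence $\TV\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:critical}]
For invariant $\cC$, the operator $g=T(I-\Pi_\cC)$ is self-adjoint and its range lies in that of $T$. So $g(u,v)=G(u)^\top BG(v)$ for a matrix $B$ with $\|B\|_{\op}=\|g\|_{\op}$, and $\|g\|_\infty\le K\|g\|_{\op}$. If $dK^2\Delta(f)^2<c_0f_{\min}$, Theorem~\ref{th:lower}(ii) applies to some proper quotient, and $f$ is not learnable. If $f$ is not rigid and $d<1$, Theorem~\ref{th:lower}(i) gives the same conclusion.

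Now suppose that $d\Delta(f)^2>C_0$, and use the estimator of Theorem~\ref{th:upper}. Accept $f$ if the $r$-th largest eigenvalue of $\hat\Sigma$ is at least $2\eta$ and $\delta_2(\hat f,f)\le\varepsilon/2$. By \eqref{eq:uniform}, $\|\hat\Sigma-\Sigma\|_2\le\eta$ with probability at least $1-1/s$ under every graphon.

Suppose the data come from $f$. Along each subsequence in Step 2 above, \eqref{eq:rem} forces $f_\cC=f$. So some $r$ of the functions $T\bar t_\tau$ are linearly independent, and the $r$-th eigenvalue of $\Sigma$ stays bounded away from zero. Since $\eta\to0$, that eigenvalue is at least $3\eta$ throughout $\Omega_n$ for all large $n$. The test accepts with probability tending to one.

Suppose instead that the data come from $f'$ of rank at most $r$. The features then lie in the range of $f'$. If $\Sigma$ has $r$ eigenvalues of at least $\eta$, the operator $R$ in \eqref{eq:R} is the projection onto that range, and $f_{\mu,H}=f'$. When $\delta_2(f',f)>\varepsilon$, \eqref{eq:uniform} therefore bounds the probability of acceptance by $1/s+2/(\varepsilon s^2)$, uniformly in $f'$.
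\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
\textbf{(Step 1: upper bound.)} The loss is at most $1$, so we may assume that $h$ is below a small constant. With paths as trees,
\[
\theta_a^\circ=2^{-a-1}T^a1=2^{-a-1}\sum_k\lambda_k^a\Big(\int G_k\Big)G_k .
\]
Thus $\theta^\circ=B^\circ G$ for a rescaled Vandermonde matrix $B^\circ$. Its entries are at most $1$ in absolute value, and Assumption~\ref{ass} bounds its determinant away from zero. So its least singular value is at least $2\sigma$ for some $\sigma=\sigma(r,\kappa)\in(0,1)$.

Take $\eta=\sigma^2$ and apply Lemma~\ref{lem:features} with $\zeta=\sigma/3$. We have $\theta=BG$ for a random matrix $B$, and with probability at least $1-C\psi$,
\[
\|B-B^\circ\|_2=\|\theta-\theta^\circ\|_2\le\sigma.
\]
On this event $\Sigma=BB^\top\succeq\eta I$ and $\Gamma=B\Lambda B^\top$. Hence $H=B^{-\top}\Lambda B^{-1}$, and $f_{\mu,H}=f$ exactly.

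Since $|\Lambda G(v)|=\|f(\cdot,v)\|_2\le1$, both $f(\cdot,v)$ and $\theta$ are $M$-Lipschitz. Prune with $\varepsilon=C_1\psi$ from Lemma~\ref{lem:decon}. Lemmas~\ref{lem:decon} and \ref{lem:prune} give $\mathsf W_\infty(\hat\mu,\mu)\lesssim\psi$ with probability at least $1-C\psi$. Now Lemma~\ref{lem:H} and \eqref{eq:plug} yield $\E\,\delta_\infty(\hat f,f)\lesssim\psi$. For fixed $r$, all sums in the algorithms can be evaluated in polynomial time, the $e_\ell$ by their usual recursion.

\textbf{(Step 2: a family of graphons.)} Define $\lambda_1$ and the unit-norm function $G_1>0$ by
\[
\lambda_1G_1(x)G_1(y)=(3+x)(3+y)/25.
\]
If $r\ge2$, complete $G_1$ to an orthonormal basis of the span of $1$, $x$ and $(x-\frac12)_+^a$, $1\le a\le r-2$. Since $G_1$ is not constant, we can do this with $\int G_k\ne0$ for all $k$. Choose $\lambda_2>\dots>\lambda_r>0$ so small that $\lambda_2<\lambda_1$ and $f^0=\sum_k\lambda_kG_k\otimes G_k$ satisfies
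\[
\tfrac14\le f^0\le\tfrac34,\qquad\tfrac1{10}\le\partial_xf^0\le1 .
\]
In each variable, $f^0$ is affine on $[0,\frac12]$.

Let $\nu\ge(1-\beta)\mathrm{Leb}$ be an atomless law on $[0,1]$, where $\beta\le1/2$. Its quantile function $Q$ is strictly increasing and $2$-Lipschitz. Put $f^\nu(u,v)=f^0(Q(u),Q(v))$. Sampling from $f^\nu$ amounts to sampling from $f^0$ with latent law $\nu$.

Let $\Xi=\int GG^\top d\nu=I+O(\beta)$. The eigenvalues of $f^\nu$ are those of $\Xi^{1/2}\Lambda\Xi^{1/2}$, and its eigenfunctions are the coordinates of $O_\nu\Xi^{-1/2}G\circ Q$ for an orthogonal matrix $O_\nu$. The $\lambda_k$ are distinct, so we may take $O_\nu\to I$ as $\beta\to0$, uniformly in $\nu$. Fix a small $\beta=\beta(r)$. Then all $f^\nu$ belong to one class $\mathcal F(r,M_r,\kappa_r)$, have positive eigenvalues, and have a strictly increasing first eigenfunction.

\textbf{(Step 3: two separated graphons.)} Put $\omega=\frac1{32}(1\wedge\sqrt{\log n/d})$. If $d\ge\log n$, let $L=\lceil4\log n\rceil$. Otherwise let $z=\log(e(\log n)/d)\ge1$ and $L=\lceil8(\log n)/z\rceil$. In both cases \eqref{eq:h} gives $\omega/L\gtrsim h$ and $L\ge\log(e/h)$.

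Apply Lemma~\ref{lem:match} with $a=\log(e/h)/(6L)$. We obtain laws $\sigma_0,\sigma_1$ with $\alpha\ge\frac13\sqrt{h/e}\gtrsim\psi$. For $b=0,1$ define
\[
\nu_b=(1-\beta)\mathrm{Leb}+\beta\,\mathrm{Law}\big(\tfrac14+\omega(S_b+V)\big),
\]
where $S_b\sim\sigma_b$ and $V$ is independent and uniform on $[-a/2,a/2]$. The two added components have the same first $L$ moments and lie within $2\omega$ of $\frac14$. They put no mass within $\varepsilon=a\omega/2\gtrsim\psi$ of $\frac14$.

On $[\frac14,\frac14+\varepsilon]$, the distribution function of $\nu_0$ exceeds that of $\nu_1$ by $\beta\alpha$, and both have slope at most $1$. At $u=\nu_0([0,\frac14])$ the quantile functions therefore satisfy
\[
Q_1(u)-Q_0(u)\ge\varepsilon\wedge\beta\alpha\gtrsim\psi.
\]
The function $D(x)=\int f^0(x,y)\,d\nu_b(y)$ does not depend on $b$, because $f^0(x,\cdot)$ is affine on the support of the added components. Its slope is at least $1/10$. The degree function of $f^{\nu_b}$ is $D\circ Q_b$, which is continuous and increasing, and so is the quantile function of its own law. A coupling under which two graphons differ by at most $\delta$ also couples their degree functions within $\delta$. Hence
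\[
\delta_\infty(f^{\nu_0},f^{\nu_1})\ge\|D\circ Q_0-D\circ Q_1\|_\infty\gtrsim\psi .
\]

\textbf{(Step 4: the two networks are indistinguishable.)} Change the latent law from $\nu_0$ to $\nu_1$ one node at a time. For one such change, condition on the positions $x_j$ of the other nodes. Only the law of the edges at the changed node is affected, and only through the added component.

If the node is at $\frac14+y$ with $|y|\le2\omega$, its edges $E_j$ are independent with means $p_j+y\rho c_j$. Here $p_j=\rho f^0(\frac14,x_j)$ and $|c_j|\le1$. The likelihood ratio against $y=0$ is
\[
\prod_j(1+yZ_j)=\sum_\ell y^\ell e_\ell(Z),\qquad Z_j=\frac{\rho c_j(E_j-p_j)}{p_j(1-p_j)}.
\]
Under $y=0$ the $Z_j$ are independent and centered, with $\E Z_j^2\le16\rho$. So the $e_\ell(Z)$ are orthogonal, with $\E e_\ell(Z)^2\le(16d)^\ell/\ell!$. The terms with $\ell\le L$ cancel between the two mixtures. The squared total variation of one change is therefore at most
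\[
\sum_{\ell>L}(2\omega)^{2\ell}\frac{(16d)^\ell}{\ell!}\le\sum_{\ell>L}\Big(\frac{d\wedge\log n}{5L}\Big)^\ell\le n^{-4}.
\]
For the last inequality, the ratio is at most $1/20$ when $d\ge\log n$, and at most $ze^{1-z}/40\le e^{-z/2}/20$ otherwise. Summing over the $n$ changes gives $\TV(\PP_{f^{\nu_0}},\PP_{f^{\nu_1}})\le1/n\le1/3$. Le Cam's two-point bound completes the proof.
\end{proof}

\section{Technical Lemmas}

\begin{lemma}\label{lem:seeds}
There is an absolute constant $C_0\ge1$ with the following property. Let $q=\lfloor d\rfloor$, where either $d$ is fixed or $d<1$. With probability tending to one, the functions $\xi_k$ in \eqref{eq:ideal} satisfy
\begin{equation}\label{eq:seeds}
-n^{-1/4}I\ \preceq\ T^2-\sum_{k=1}^q\xi_k\otimes\xi_k\ \preceq\ \big(C_0/d+n^{-1/4}\big)I .
\end{equation}
\end{lemma}

\begin{proof}
For $d<1$ this follows from $0\preceq T^2\preceq I$. Let $d\ge1$. We use the main theorem of \cite{LLV} in the following form. Take a graph on $m$ nodes with independent edges of probability at most $d/m$, and let $P$ be its expected adjacency matrix. With probability at least $1-1/m$, deleting the edges at any set of at most $10m/d$ nodes leaves an adjacency matrix $E'$ with $\|E'-P\|_{\op}\le C(\sqrt d+\sqrt{d'})$. Here $d'$ is the maximal degree of $E'$ and $C$ is absolute.

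Condition on the latent variables. Each degree within $V_0$ has mean and variance at most $d/3$, so it exceeds $d$ with probability at most $1/d$. The number of nodes of degree greater than $d$ has variance $O(md)$ by the Efron--Stein inequality. It is therefore at most $10m/d$ with probability tending to one.

Let $F=(f(U_i,U_j)\mathbf 1\{i\ne j\}/m)_{i,j\in V_0}$. The theorem gives $\|E'/(m\rho)-F\|_{\op}\le C'/\sqrt d$. Since $\|F\|_2\le1$, the $(q+1)$-th singular value of $F$ is at most $(q+1)^{-1/2}\le d^{-1/2}$. Let $\Pi$ be the projection onto the span of the $v_k$. By Weyl's inequality,
\[
\|F(I-\Pi)\|_{\op}^2\le(2C'+1)^2/d=:C_0/d .
\]

Give $\R^{V_0}$ the inner product $m^{-1}\sum_jx_jy_j$, and define $S:\R^{V_0}\to L^2$ by $Sx=m^{-1}\sum_jf(\cdot,U_j)x_j$. The operator $SS^*$ is an average of $m$ independent bounded kernels with mean $T^2$, so $\E\|SS^*-T^2\|_2^2\le1/m$. The matrix $S^*S$ has entries $m^{-1}\int f(U_i,u)f(u,U_j)\,du$. Each differs from the corresponding entry of $F^2$ by a variable with second moment $O(m^{-3})$, so $\E\|S^*S-F^2\|_2^2=O(1/m)$. Hence
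\[
\|S(I-\Pi)\|_{\op}^2\le C_0/d+O_p(m^{-1/2}).
\]
The result follows from $SS^*=\sum_k\xi_k\otimes\xi_k+S(I-\Pi)S^*$.
\end{proof}

In the next three lemmas, constants may depend on $s$, the sizes of the trees, $A$, $\eta$, $\zeta$, and $M$ where it appears. They never depend on $f$, $n$ or $\rho$. We assume $h\le h_0$ for a small enough constant $h_0$ of this kind. This forces $n$ to be large, so $d/4\le m\rho\le d/3$. By \eqref{eq:h}, we always have $\psi\gtrsim\sqrt{\log n/n}$. If $d<1$, then $d\ge n^{-h_0}$ and $\psi\ge1/\log n$. Consequently, for any given exponent $c$, a small enough $h_0$ ensures that
\begin{equation}\label{eq:small}
d_-^{-c}n^{-1/2}\lesssim\psi,\qquad W\le n^{1/4}.
\end{equation}

\begin{lemma}\label{lem:features}
Let $\zeta>0$. If $A$ is large enough in terms of $\zeta$, $s$ and the sizes of the trees, then $\E\|\theta-\theta^\circ\|_2\le\zeta+C\psi$. If $q=0$, then also $\PP(\|\theta-\theta^\circ\|_2>3\zeta)\le C\psi$.
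\end{lemma}

\begin{proof}
Condition on the latent variables and edges within $V_0$. Let $\tau$ have $\ell$ edges and let $|\phi|\le1$. We claim that
\begin{equation}\label{eq:counts}
\E\Big(\frac1m\sum_j\phi(U_j)X_j^\tau-\int\phi\,t_\tau\Big)^2\le\frac{C_\ell d_-^{-\ell}}n,\qquad\E\,\frac1m\sum_j(X_j^\tau)^2\le C_\ell d_-^{-\ell}.
\end{equation}
We use $\sum_j|v_k(j)|\le m$ and $\sum_j|v_k(j)v_l(j)|\le m$. The mean of the first average differs from $\int\phi\,t_\tau$ only because the maps must be injective. By these two bounds, the difference is $O(1/m)$.

Terms indexed by two maps are independent unless the images share a node of $V_1$. In that case their union is connected. It has $v$ nodes with $\ell+1\le v\le2\ell+1$, and at least $v-1$ edges, none of them within $V_0$. Each node of $V_0$ carries at most two eigenvector factors. So each of the boundedly many overlap patterns contributes at most
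\[
\frac{2m^v\rho^{v-1}}{m^2(m\rho)^{2\ell}}\lesssim\frac{d_-^{-\ell}}n
\]
to the variance. The same count for two maps with a common root gives the second bound in \eqref{eq:counts}. If there are no marks, the count for four maps with connected union, where $\ell+1\le v\le4\ell+1$, gives
\begin{equation}\label{eq:four}
\mathrm{Var}\Big(\frac1m\sum_j(X_j^\tau)^2\Big)\lesssim d_-^{-3\ell}/n.
\end{equation}

Apply \eqref{eq:counts} with $\phi=1$ and with the entries of each $v_k$ replaced by their absolute values. By \eqref{eq:small}, outside an event of probability $C\psi$ we have $m^{-1}\sum_j|X_j^{\tau_a}|\le2$ for all $a$. Then $m^{-1}\sum_j|X_j|\le1$, and
\[
\|\theta-\theta^\circ\|_2\le\Big\|\frac1m\sum_jf(\cdot,U_j)X_j-\theta^\circ\Big\|_2+\frac1{mW}\sum_j|X_j|^2 .
\]
The first term has second moment $O(\psi^2)$, by \eqref{eq:counts} with $\phi=f(u,\cdot)$. The second has mean at most $\zeta$ once $A\ge\ell\vee(C_\ell/\zeta)$ for every listed tree. Since $\|\theta-\theta^\circ\|_2\le2$ always, the first assertion follows. The second follows from \eqref{eq:four} and Chebyshev's inequality.
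\end{proof}

In Lemmas~\ref{lem:H} and \ref{lem:decon} we condition on the latent variables and edges within $V_0\cup V_1$. The weights are then fixed, with $m^{-1}\sum_j|w_j|\le1$ and $|w_j|\le W$. The rows $(U_i,(y_{ij})_j)$, $i\in V_2$, are i.i.d., and the $y_{ij}$ are independent given $U_i$. With $b=W/(m\rho)\le4W/d$,
\begin{equation}\label{eq:y}
\sum_j\E[y_{ij}\mid U_i]=\theta(U_i),\quad\sum_j\E[|y_{ij}|\mid U_i]\le1,\quad|y_{ij}|\le bE_{ij},\quad\sum_j\E[|y_{ij}|^2\mid U_i]\le b .
\end{equation}

\begin{lemma}\label{lem:H}
We have $\E\|\hat\Sigma-\Sigma\|_2+\E\|\hat H-H\|_2\le C\psi$.
\end{lemma}

\begin{proof}
The bias of $\hat\Sigma$ is at most $m^{-2}\sum_j|w_j|^2\le W/m$. By \eqref{eq:y}, each of its $m$ independent summands has second moment at most $1+4b+2b^2$.

The matrix $\hat\Gamma$ is unbiased, and $\E|Y_i|^2\le1+b$. Given all $(U_i,Y_i)$, its variance has expectation $O((1+b)^2/(m^2\rho))$. Its conditional mean is a $U$-statistic with variance $O((1+b)^2/m)$. By \eqref{eq:small}, both matrices are estimated with mean error $O(\psi)$.

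The function $x\mapsto1/(x\vee\eta)$ is bounded by $1/\eta$ and is $\eta^{-2}$-Lipschitz. It keeps this Lipschitz constant on symmetric matrices in the Frobenius norm. Since $\|\Gamma\|_{\op}\le1$,
\[
\|\hat H-H\|_2\le\eta^{-2}\|\hat\Gamma-\Gamma\|_2+2\eta^{-3}\|\hat\Sigma-\Sigma\|_2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:decon}
Let $c_1=c_1(s,A)$ be small enough. If $d>n^{1/(4s+8)}$, assume also that $\theta$ is $M$-Lipschitz. Then $\tilde\mu$ and $\mu$ are $C_1\psi$-close with probability at least $1-C\psi$.
\end{lemma}

\begin{proof}
\textbf{(Step 1: large degrees.)} Let $d>n^{1/(4s+8)}$. Then $b\le4A/d$ and $\sqrt{\log n/d}=h\log n\lesssim\psi$. By \eqref{eq:y} and Bernstein's inequality, $\max_i|Y_i-\theta(U_i)|\lesssim\psi$ with probability at least $1-1/n$. By the Dvoretzky--Kiefer--Wolfowitz inequality, with the same probability the empirical law of the $U_i$, $i\in V_2$, is within $O(\sqrt{\log n/n})$ of the uniform law in $\mathsf W_\infty$. Since $\theta$ is Lipschitz, $\mathsf W_\infty(\tilde\mu,\mu)\lesssim\psi$.

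\textbf{(Step 2: the characteristic function.)} From now on let $d\le n^{1/(4s+8)}$, so that $n^{-1/4}\lesssim h^{s+2}$. Let $\varphi$ be the characteristic function of $\mu$. We show that
\begin{equation}\label{eq:cf}
\E|\hat\varphi(t)-\varphi(t)|\lesssim h^{s+2}\qquad\text{for }|t|\le\sqrt sN.
\end{equation}
It suffices to prove that $\E|\Phi_i(t)|^2\le\sqrt n$ and that the bias is $O(h^{s+2})$. Put $a_j=\E[\langle t,y_{ij}\rangle\mid U_i]$. Then
\[
\E[\Phi_i(t)\mid U_i]=\sum_{\ell\le L}\ii^\ell e_\ell(a),\qquad\sum_ja_j=\langle t,\theta(U_i)\rangle,\qquad\sum_j|a_j|\le|t|,\qquad\sum_ja_j^2\le\frac{W|t|^2}m .
\]

Suppose that $d\ge\log n$. Then $\Phi_i(t)=\prod_j(1+\ii\langle t,y_{ij}\rangle)$, and for small $c_1$,
\[
\E|\Phi_i(t)|^2\le e^{b|t|^2}\le n^{4Asc_1^2}\le\sqrt n.
\]
Since $|(1+\ii x)e^{-\ii x}-1|\le x^2/2$ for real $x$, the bias is at most $\exp(W|t|^2/(2m))-1\lesssim n^{-1/4}$.

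Suppose that $d<\log n$. For small $c_1$ we have $|t|\le\frac14\log n$. Counting tuples with a repeated index gives
\[
\Big|\Big(\sum_ja_j\Big)^\ell-\ell!\,e_\ell(a)\Big|\le\binom\ell2|t|^{\ell-2}\sum_ja_j^2 .
\]
Together with Taylor's theorem for $e^{\ii x}$, this bounds the bias by
\[
\frac{W|t|^2e^{|t|}}{2m}+\frac{|t|^{L+1}}{(L+1)!}\lesssim n^{-1/4}+e^{-L}\lesssim h^{s+2}.
\]
Let $D$ be the number of neighbors of $i$ in $V_1$. Then
\[
|\Phi_i(t)|\le\sum_{\ell\le L}\binom D\ell(b|t|)^\ell\le(1\vee8b|t|)^L(9/8)^D,\qquad\E(9/8)^{2D}\le e^{d/4}\le n^{1/4}.
\]
Since $1/d_-\le(\log n)/d$, we have $8b|t|\le8A((\log n)/d)^{A+1}$, and so $\log(1\vee8b|t|)\le C_Ah\log n$. Also $L\le9\sqrt s\,c_1/h$. For small $c_1$ it follows that $(1\vee8b|t|)^{2L}\le n^{1/4}$. This proves \eqref{eq:cf}.

\textbf{(Step 3: inversion.)} Since $J$ has degree at most $N$, the sum $\sum_{x\in\mathbb G}J(x-y)$ does not depend on $y$, and so equals $1$. Since $J\ge0$, we have $|J_t|\le J_0=(2N+1)^{-s}$. Therefore
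\[
p(x)=\int\prod_aJ(x_a-y_a)\,d\mu(y)=\sum_tJ_te^{-\ii\langle t,x\rangle}\varphi(t)
\]
is a law on $\mathbb G^s$, and
\[
\E\,\TV(\tilde\mu,p)\le\E\sum_x|\tilde p(x)-p(x)|\le\sum_t\E|\hat\varphi(t)-\varphi(t)|\lesssim h^2.
\]
So $\TV(\tilde\mu,p)\le h$ with probability at least $1-Ch$.

It remains to compare $p$ with $\mu$. We have $Z\ge1$, and $|\sin(x/2)|\ge|x|/5$ for $|x|\le\pi+1$. Hence $J(x-y)\le e^{-4k}\le N^{-4}$ whenever $x\in\mathbb G$, $|y|\le1$ and $|x-y|\ge40/k'$. In the coupling that defines $p$, the two points are thus within $40\sqrt s/k'\lesssim\psi$ of each other, except with probability $3sN^{-3}\lesssim\psi$.
\end{proof}

\begin{lemma}\label{lem:prune}
Let $\theta$ be $M$-Lipschitz with $M\ge1$, and let $\mu$ be the law of $\theta(U)$. Suppose that a finitely supported law $\tilde\mu$ is $\varepsilon$-close to $\mu$, with $\varepsilon\le1/3$. Then the pruned law $\hat\mu$ satisfies $\mathsf W_\infty(\hat\mu,\mu)\le8M\varepsilon$.
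\end{lemma}

\begin{proof}
Write $S^a$ for the closed $a$-neighborhood of a closed set $S$. Closeness gives $\tilde\mu(S)\le\mu(S^\varepsilon)+\varepsilon$, and the same with the two laws exchanged. Within $[0,1]$, the $a$-neighborhood of a nonempty closed set either is everything or adds measure at least $a$. Applying this to $\theta^{-1}(S)$ shows that
\begin{equation}\label{eq:expand}
\mu(S^{Ma})\ge1\wedge(\mu(S)+a)\qquad\text{whenever $S$ meets the curve }\theta([0,1]).
\end{equation}

Suppose an atom is within $\varepsilon$ of the curve. By \eqref{eq:expand}, its ball of radius $\varepsilon+3M\varepsilon$ has $\mu$-mass at least $3\varepsilon$. Its ball of radius $5M\varepsilon$ then has $\tilde\mu$-mass at least $2\varepsilon$, so the atom is kept. The deleted mass is therefore at most $\varepsilon$, and $\hat\mu(S)\le\mu(S^\varepsilon)+2\varepsilon$ for all closed $S$.

Conversely, the ball of radius $6M\varepsilon$ around a kept atom has positive $\mu$-mass, so it meets the curve. For every nonempty set $S$ of kept atoms, \eqref{eq:expand} now gives
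\[
\mu(S^{8M\varepsilon})\ge1\wedge\big(\mu(S^{6M\varepsilon})+2\varepsilon\big)\ge\hat\mu(S).
\]
By Strassen's theorem \cite{St}, these inequalities imply a coupling with displacement at most $8M\varepsilon$.
\end{proof}

The last lemma rests on an elementary bound for polynomial approximation of the sign function. Sharp asymptotics for that problem are in \cite{EY}.

\begin{lemma}\label{lem:match}
For every integer $L\ge1$ and $0<a\le1/2$, there are laws $\sigma_0,\sigma_1$ on $\{a\le|x|\le1\}$ with the same first $L$ moments and
\[
\alpha:=\sigma_1([a,1])-\sigma_0([a,1])\ge\tfrac13e^{-3aL}.
\]
\end{lemma}

\begin{proof}
Let $\alpha\le1$ be the uniform distance on this set from $\mathrm{sgn}$ to the polynomials of degree at most $L$. By symmetry, it is attained by an odd polynomial $p$. Write $1-p(x)^2=P(x^2)$. Then $\deg P\le L$, $P(0)=1$, and $|P|\le3\alpha$ on $[a^2,1]$. Chebyshev's bound on the growth of a polynomial outside an interval gives
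\[
1\le3\alpha\Big(\frac{1+a}{1-a}\Big)^L\le3\alpha e^{3aL}.
\]
By the Hahn--Banach and Riesz theorems, there is a signed measure $\sigma$ of total variation norm $1$ that annihilates these polynomials and has $\int\mathrm{sgn}\,d\sigma=\alpha$. Its total mass is zero, so $\sigma([a,1])=\alpha/2$. Take $\sigma_1=2\sigma_+$ and $\sigma_0=2\sigma_-$.
\end{proof}

\end{document}
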